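# Tight approximability of robust knapsack problems with bounded variability, under ETH and Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust knapsack problem with $n$ items and $m$ listed scenarios, where the weight of each item varies between scenarios by at most a fixed factor $\alpha$ and its profit by at most a fixed factor $\beta$, with $\alpha\beta>1$. For absolute robustness, the approximation ratio $1/(\alpha\beta)$ is attainable in polynomial time. We prove that no larger constant is attainable if the Exponential Time Hypothesis (ETH) holds. Writing $\varepsilon^*=1-1/(\alpha\beta)$, every fixed relative error $\varepsilon<\varepsilon^*$ can nevertheless be reached in time $n^{O((\varepsilon^*/\varepsilon)^2\log m)}$, up to a polynomial factor. Under Gap-ETH this exponent is optimal up to a constant factor, uniformly as long as $\alpha\beta$ is bounded and $\varepsilon/\varepsilon^*$ is bounded away from one. Under ETH, $\varepsilon^*$ is also the polynomial-time threshold for the additive error in the min-max relative regret.

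**Keywords:** knapsack problem; robustness; approximation threshold; quasi-polynomial time; Exponential Time Hypothesis.

## 1. Introduction

A robust knapsack solution has to fit in every scenario and is judged by its worst outcome. Talla Nobibon and Leus [1] classify this problem when both profits and weights are uncertain. For absolute robustness they obtain an approximation scheme when the number of scenarios is constant. When that number is part of the input, no constant-factor approximation exists unless $P=NP$.

The negative result needs items whose data change by unbounded factors from one scenario to another. The experiments in [1, Section 8.1] are of a different kind. They use up to 10 000 scenarios, but each weight stays within a fraction $\sigma_a$ of a nominal value and each profit within a fraction $\sigma_v$. This is the usual form of an estimate with a percentage tolerance. We ask how far the approximability results of [1] can be improved for such data, in the worst case over all scenario sets.

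Put $\alpha=(1+\sigma_a)/(1-\sigma_a)$ and $\beta=(1+\sigma_v)/(1-\sigma_v)$. A simple algorithm achieves the ratio $1/(\alpha\beta)$: it guesses a few items and treats all others as if they had their largest weight and smallest profit. Our first main result is that, under ETH, no polynomial-time algorithm has a better constant ratio. This holds for all fixed tolerances that are not both zero, however small they are.

In quasi-polynomial time, on the other hand, every ratio below one can be achieved. Our second main result shows that, under Gap-ETH, the exponent of this scheme has the right dependence on the number of scenarios, the error and the variability simultaneously. The constants are uniform when $\alpha\beta$ is bounded and the error is at most a fixed fraction (less than one) of the threshold. The two algorithms use standard techniques; the contribution lies in the matching lower bounds.

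Section 2 gives the definitions and Section 3 discusses earlier work. Absolute robustness is treated in Section 4 and relative regret in Section 5. Section 6 concludes.

## 2. Problem statement

An instance $I$ has a set $N$ of $n$ items, a set $S$ of $m$ explicitly listed scenarios and a capacity $b$. Under scenario $s$, item $i$ has a rational weight $a_i^s\ge0$ and a rational profit $v_i^s\ge0$. For a vector $w$ and a set $X$ we write $w(X)=\sum_{i\in X}w_i$. A set $X\subseteq N$ is *feasible* if $a^s(X)\le b$ for all $s\in S$. Let $F_s^*=\max\{v^s(X):a^s(X)\le b\}$.

Following [1], we consider
$$
(\mathrm{AbKP})\quad \max_{X\text{ feasible}}\ \min_{s\in S}\ v^s(X),
\qquad\qquad
(\mathrm{ReKP})\quad \max_{X\text{ feasible}}\ \min_{s\in S}\ \frac{v^s(X)}{F_s^*}.
$$
In ReKP all $F_s^*$ are assumed positive. The *maximum relative regret* of $X$ is one minus its ReKP value. An instance is *balanced* if $F_s^*$ is the same for all $s$. On balanced instances the two objectives are proportional.

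**Definition 2.1.** *An instance is $(\alpha,\beta)$-bounded if $a_i^s\le\alpha a_i^{s'}$ and $v_i^s\le\beta v_i^{s'}$ for all $i\in N$ and $s,s'\in S$.*

Different items may have arbitrarily different weights and profits. Throughout, $\alpha,\beta\ge1$ are fixed rationals, all instances are $(\alpha,\beta)$-bounded, and
$$\rho=\alpha\beta>1,\qquad \varepsilon^*=1-1/\rho .$$
For $\alpha=1$ only the profits are uncertain, and for $\beta=1$ only the weights. We put $a_i^L=\min_s a_i^s$, $a_i^U=\max_s a_i^s$ and $v_i^L=\min_s v_i^s$.

A $(1-\varepsilon)$-approximation algorithm returns a feasible set whose value is at least $1-\varepsilon$ times the optimum. The error $\varepsilon>0$ is a fixed rational, algorithms are deterministic, and $\log$ has base two. The degree of a polynomial $\mathrm{poly}(|I|)$ may depend on $\alpha$, $\beta$ and $\varepsilon$.

Our reductions start from the problem Gap-3SAT, which has constant parameters $D\in\mathbb N$ and $\eta\in(0,1)$.

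**Instance:** A CNF formula $\Phi$ with $M$ clauses on a variable set $V$. Each clause has at most three variables, and each variable occurs in at least one and at most $D$ clauses.

**Question:** Is $\Phi$ satisfiable (YES), or does every assignment violate at least $\eta M$ clauses (NO)? One of the two is promised to hold.

We use the following two statements.

* *ETH* asserts that 3SAT needs time exponential in the number of variables. By the sparsification lemma [2] and the quasi-linear PCP theorem [3], it implies that for some $D,\eta$, Gap-3SAT cannot be solved in time $2^{O(M^{1-\gamma})}$ for any $\gamma>0$.
* *Gap-ETH* [4, 5] asserts that for some $D,\eta$ and $\kappa>0$, Gap-3SAT cannot be solved in time $O(2^{\kappa M})$.

We regard $D$, $\eta$ and $\kappa$ as absolute constants.

## 3. Literature review

Yu [6] proves that AbKP is strongly NP-hard when profits are uncertain and $m$ is unbounded. Aissi et al. [7] rule out constant-factor approximation in that case and give a fully polynomial scheme for constant $m$. Uncertain weights are added in [1]. To our knowledge, the approximability of $(\alpha,\beta)$-bounded instances has not been determined before.

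With certain profits, AbKP is an $m$-dimensional knapsack problem, for which the classical schemes take time $n^{O(m/\varepsilon)}$ [8]; see [9] for a recent faster algorithm. Under Gap-ETH, Doron-Arad et al. [10] show that the exponent $m/\varepsilon$ is optimal up to logarithmic factors when $\varepsilon=O(1/\log m)$, and that constant ratios need exponent $\Omega(\sqrt m)$. Their items have weight zero in some dimensions and positive weight in others. Proposition 4.3 shows that their bounds do not extend to bounded variability.

Our algorithms combine partial enumeration, as in Sahni [11], with the derandomized rounding of Raghavan [12]. The quantity $\varepsilon^{-2}\log m$ is familiar from the sparse strategies of Lipton and Young [13].

Our lower bounds borrow several ideas. Grouping a formula into blocks of size $\sqrt M$ to obtain quasi-polynomial hardness goes back to Aaronson et al. [14]. Rubinstein [15] applies this to signaling in zero-sum games, and Golowich [16] studies the dependence on $\varepsilon$ for free games and Nash equilibria. Chalermsook et al. [17] combine partial assignments with dispersers. Karthik et al. [18] derive hard covering instances from short consistency tests. The gap between zero and square-root discrepancy in Section 4.4 is in the spirit of Charikar et al. [19], and its analysis uses the fourth moment method of Berger [20].

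Bounded variability poses an additional difficulty. In a covering reduction it is enough that the intended solution has one good item in each scenario. Here a single item has little influence. To obtain the gap $\alpha\beta$, almost all items of the intended solution must be good in every scenario, while for a NO formula every solution must be entirely bad in some scenario. Lemma 4.6 provides this.

## 4. Absolute robustness

We first give the algorithms and then the lower bounds. For later use, the algorithms are stated for the objective
$$\varphi(X)=\min_{s\in S} v^s(X)/R_s ,$$
where the $R_s$ are given positive rationals. AbKP is the case $R_s=1$.

### 4.1 The ratio $1/\rho$ in polynomial time

**Proposition 4.1.** *The maximum of $\varphi$ over the feasible sets of an $(\alpha,\beta)$-bounded instance can be approximated within $1/\rho$ in polynomial time.*

**Proof:** Let $K=\lceil1/\varepsilon^*\rceil$. Every feasible set of at most $K$ items is a candidate. For each feasible $G$ with $|G|=K$, let $J=\{i\notin G: v_i^L\le\min_{j\in G}v_j^L\}$ and solve
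$$\max\Big\{v^L\cdot y:\ a^U\cdot y\le \min_s\big(b-a^s(G)\big),\ y\in[0,1]^J\Big\}.$$
The greedy optimum has at most one fractional coordinate. Let $Y$ be the set of coordinates equal to one, and add the feasible set $G\cup Y$ as a candidate. Return the best candidate.

Let $X^*$ be optimal. We may assume $|X^*|>K$. Let $G$ contain the $K$ items of $X^*$ with largest $v^L$, so that $Z=X^*\setminus G\subseteq J$. For every $s$ we have $a^U(Z)\le\alpha a^s(Z)\le\alpha(b-a^s(G))$. Hence $\mathbf 1_Z/\alpha$ is feasible for the linear program, and $v^L(Y)\ge v^L(Z)/\alpha-v^L(G)/K$. It follows that, for every $s$,
$$v^s(G\cup Y)\ \ge\ (1-1/K)\,v^s(G)+v^s(Z)/\rho\ \ge\ v^s(X^*)/\rho .\qquad\square$$

### 4.2 A quasi-polynomial approximation scheme

We use the following form of Raghavan's rounding method [12].

**Lemma 4.2.** *Let $y,w^1,\dots,w^q\in[0,1]^J$ be rational vectors. Let $\theta_j\in(0,1/2]$ and $\pi_j>0$ be rationals with $\sum_j\pi_j\le1$. In polynomial time one can find $Y\subseteq J$ such that*
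$$|w^j(Y)-w^j\cdot y|\le\theta_j\,w^j\cdot y+\frac{2}{\theta_j}\ln\frac2{\pi_j}\qquad(j=1,\dots,q).$$

**Proof:** Define
$$P_j^\pm(z)=\prod_{i\in J}(1\pm\theta_jw_i^jz_i),\qquad
\Psi(z)=\sum_j\frac{\pi_j}2\left(\frac{P_j^+(z)}{P_j^+(y)}+\frac{P_j^-(z)}{P_j^-(y)}\right).$$
The function $\Psi$ is multilinear and $\Psi(y)\le1$. We round the coordinates one at a time without increasing $\Psi$, and obtain $Y$ with $\Psi(\mathbf 1_Y)\le1$.

Fix $j$ and drop the index. By convexity, $(1\pm\theta)^{w_i}\le1\pm\theta w_i$, so
$$(1\pm\theta)^{w(Y)}\le P^\pm(\mathbf 1_Y)\le\frac2\pi P^\pm(y)\le\frac2\pi e^{\pm\theta\,w\cdot y}.$$
Take logarithms and use $\ln(1+\theta)\ge\theta/(1+\theta)$ and $-\ln(1-\theta)\le\theta/(1-\theta)$. With $\Lambda=\theta^{-1}\ln(2/\pi)$, this gives
$$(1-\theta)(w\cdot y-\Lambda)\le w(Y)\le(1+\theta)(w\cdot y+\Lambda).\qquad\square$$

Let $\varepsilon\le\varepsilon^*$ and set
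$$\lambda=\rho-1,\qquad t=\lceil5\beta/\varepsilon\rceil,\qquad h=\big\lceil2t\big(3+\lambda^2\lceil\log 8m\rceil\big)\big\rceil,\qquad K=th .$$
Algorithm 1 guesses profitable items and heavy items. It then discards a few of the heavy ones to make room for the rounding error.

**Algorithm 1.** Every feasible set of at most $2K$ items is a candidate. For each pair of disjoint $K$-sets $G_1,G_2$ with feasible union, generate a further candidate as follows. Return the best candidate.

1. Put $\nu=\min_{i\in G_1}v_i^L$, $\tau=\min_{i\in G_2}a_i^L$ and $J=\{i\notin G_1\cup G_2: v_i^L\le\nu,\ a_i^L\le\tau\}$.
2. Let $H$ contain the $h$ items of $G_2$ with smallest $v^L$, and put $G=(G_1\cup G_2)\setminus H$.
3. By linear programming, find $x\in[0,1]^J$ that maximizes $\min_s\,(v^s(G)+v^s\cdot x)/R_s$ subject to $a^s\cdot x\le b-a^s(G_1\cup G_2)$ for all $s$.
4. Round $y=(1-2/t)x$ to a set $Y$ by Lemma 4.2, using the following vectors on $J$:
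   * $a^L/\tau$ and $v^L/\nu$, each with $\theta=1/t$ and $\pi=1/4$;
   * $(a^s-a^L)/(\lambda\tau)$ and $(v^s-v^L)/(\lambda\nu)$ for $s\in S$, each with $\theta=1/(\lambda t)$ and $\pi=1/(4m)$.
5. The candidate is $G\cup Y$.

If $\tau=0$ or $\nu=0$, the corresponding weights or profits vanish on $J$, and those vectors are omitted in Step 4.

**Proposition 4.3.** *For $\varepsilon\le\varepsilon^*$, Algorithm 1 is a $(1-\varepsilon)$-approximation algorithm for maximizing $\varphi$ on $(\alpha,\beta)$-bounded instances. It runs in time $n^{C\rho^4(\varepsilon^*/\varepsilon)^2\log m}\,\mathrm{poly}(|I|)$, where $C$ is an absolute constant.*

**Proof:** We have $0\le a^s-a^L\le\lambda a^L$, and likewise for the profits. Also, $\varepsilon\le\varepsilon^*\le\lambda$ gives $1/(\lambda t)\le1/5$. Thus Lemma 4.2 applies. Adding the errors for $a^L$ and $a^s-a^L$ yields
$$|a^s(Y)-a^s\cdot y|\le\tfrac2t\,a^L\cdot y+2t\tau(\ln8+\lambda^2\ln 8m)\le\tfrac2t\,a^s\cdot y+\tau h .$$
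In the same way, $|v^s(Y)-v^s\cdot y|\le\frac2t\,v^s\cdot y+\nu h$.

The first bound gives $a^s(Y)\le a^s\cdot x+\tau h\le a^s\cdot x+a^s(H)$, so every candidate is feasible. Since $\nu h=\nu K/t\le v^s(G)/t$, the second bound gives
$$v^s(G\cup Y)\ge(1-4/t)\big(v^s(G)+v^s\cdot x\big).\tag{1}$$

Let $X^*$ be optimal. We may assume $|X^*|>2K$. Let $G_1$ contain its $K$ items with largest $v^L$, and let $G_2$ contain the $K$ items of $X^*\setminus G_1$ with largest $a^L$. The remaining items of $X^*$ form a feasible solution in Step 3. Moreover,
$$v^s(H)\le\beta v^L(H)\le(\beta/t)\,v^L(G_2)\le(\beta/t)\,v^s(X^*).$$
The linear program therefore has value at least $(1-\beta/t)\varphi(X^*)$. By (1), the candidate has value at least $(1-5\beta/t)\varphi(X^*)\ge(1-\varepsilon)\varphi(X^*)$.

There are $n^{O(K)}$ candidates, and $K\le2t^2\lambda^2\log m+O_{\rho,\varepsilon}(1)$. The time bound follows from $t\le6\rho/\varepsilon$ and $\lambda=\rho\varepsilon^*$. $\square$

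In particular, no fixed ratio below one is NP-hard to achieve, unless NP has quasi-polynomial algorithms. This is why the lower bounds use ETH.

### 4.3 The ratio $1/\rho$ is best possible under ETH

Let $\Phi$ be an instance of Gap-3SAT. We assume that $M$ is sufficiently large in terms of all fixed parameters, and we write truth values as $\pm1$. Put $k=\lceil\sqrt M\rceil$, so that $M\le k^2\le2M$. Partition the clauses into $k$ *blocks* of at most $k$ clauses each, indexed by $[k]=\{1,\dots,k\}$.

A collection $W$ of partial assignments *covers* a block if some member is defined on all variables of that block and satisfies all its clauses. It *disputes* a variable if two members give that variable different values.

**Lemma 4.4.** *If $\Phi$ is a NO instance and $W$ covers all but at most $\eta k/4$ blocks, then $W$ disputes at least $\eta M/(2D)$ variables.*

**Proof:** Give each undisputed variable its value in $W$, if it has one, and set all other variables arbitrarily. A violated clause lies in an uncovered block or contains a disputed variable. The uncovered blocks have at most $\eta k^2/4\le\eta M/2$ clauses. Hence at least $\eta M/2$ clauses contain a disputed variable, and each variable occurs in at most $D$ clauses. $\square$

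We also need two standard tools.

**Lemma 4.5.** *Fix $\theta,\zeta\in(0,1)$.*

*(a) Let $d=\lceil2/\theta^2\rceil$. In time $2^{O(k\log k)}$ one can find permutations $\psi_1,\dots,\psi_d$ of $[k]$ such that, for every $A\subseteq[k]$ with $|A|\ge\theta k$, the union $\bigcup_j\psi_j(A)$ misses fewer than $\theta k$ elements.*

*(b) In time $2^{O(k)}\mathrm{poly}(|V|)$ one can construct a list $\mathcal Q$ of at most $2^{O(k)}|V|$ subsets of $V$, each of size $O(k)$, such that every set of at least $\zeta|V|$ variables is disjoint from less than a fraction $4^{-k}$ of the list.*

**Proof:** (a) Fix sets $A,B$ of size at least $\theta k$. A random permutation maps $A$ outside $B$ with probability at most $(1-\theta)^{\theta k}\le e^{-\theta^2k}$. For $d$ independent permutations, the probability that all do so is at most $e^{-2k}$. There are at most $4^k<e^{2k}$ pairs $(A,B)$. Suitable permutations therefore exist, and exhaustive search finds them.

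(b) This is the hitting property of expander walks, due to Ajtai, Komlós and Szemerédi [21]; see [22, Theorem 3.6]. Embed $V$ in an explicit constant-degree expander on $O(|V|)$ vertices, and list the variables visited by each walk of a suitable length $O(k)$. $\square$

The next lemma is the core of the reduction. The sets of $\mathcal T$ are defined by looking at only $O(k)$ variables. The reduction can therefore check, by exhaustive search, that a set has a small intersection with every possible intended solution.

**Lemma 4.6.** *Fix a rational $\delta\in(0,1)$. In time $2^{O(k\log k)}$ one can construct a set $U$ and a nonempty family $\mathcal T$ of subsets of $U$, with $|U|,|\mathcal T|\le2^{O(k)}$, such that:*

*(i) if $\Phi$ is a YES instance, some $X^*\subseteq U$ with $|X^*|=k$ satisfies $|X^*\cap T|\le\delta k$ for all $T\in\mathcal T$;*

*(ii) if $\Phi$ is a NO instance, every $X\subseteq U$ with $|X|\le2k$ is contained in some $T\in\mathcal T$.*

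*The implied constants depend only on $\delta$.*

**Proof:** Apply Lemma 4.5 with $\theta=\min\{\delta/2,\eta/4\}$ and $\zeta=\eta/(6D)$. Put $\ell=\lceil4/\delta\rceil$.

*The ground set.* There are $k$ *groups*. Group $g\in[k]$ receives the blocks $\psi_1(g),\dots,\psi_d(g)$, and $V_g$ denotes the set of their variables. Let $U$ consist of all pairs $(g,p)$ such that $p\in\{\pm1\}^{V_g}$ satisfies the blocks of $g$. Then $|U|\le k2^{3dk}$, and each variable belongs to at most $dD$ of the sets $V_g$.

*The family.* For $Q\in\mathcal Q$ write $Q_g=Q\cap V_g$. A *pattern* on $Q$ is a tuple $P=(P_1,\dots,P_k)$ in which each $P_g\subseteq\{\pm1\}^{Q_g}$ either is the whole cube or has at most $\ell$ elements. The pattern is *admissible* if
$$\big|\{g: z|_{Q_g}\in P_g\}\big|\le\delta k\qquad\text{for every } z\in\{\pm1\}^Q.\tag{2}$$
For each $Q\in\mathcal Q$ and each admissible pattern $P$ on $Q$, the family $\mathcal T$ contains
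$$T(Q,P)=\{(g,p)\in U: p|_{Q_g}\in P_g\}.$$
The pattern with all $P_g$ empty is admissible, so $\mathcal T$ is nonempty. Since $\sum_g|Q_g|\le dD|Q|=O(k)$, the number of patterns on $Q$ is at most
$$\prod_g2^{\ell(|Q_g|+1)+1}=2^{O(k)}.$$
Condition (2) can be checked in time $2^{O(k)}$. As $|V|\le3M$, the size and time bounds follow.

*YES instances.* Let $z^*$ satisfy $\Phi$, and take $X^*=\{(g,z^*|_{V_g}):g\in[k]\}$. Property (i) is condition (2) for $z=z^*|_Q$.

*NO instances.* Let $|X|\le2k$, and view the elements of $X$ as partial assignments. The set $X$ has at most $4^k$ subsets. By Lemma 4.5(b) and a union bound, some $Q\in\mathcal Q$ has the following property:

$(\star)$ every $W\subseteq X$ that disputes at least $\zeta|V|$ variables disputes a variable of $Q$.

Call a group *crowded* if more than $\ell$ elements of $X$ belong to it. At most $2k/\ell\le\delta k/2$ groups are crowded. For a crowded group let $P_g$ be the whole cube. For any other group let $P_g=\{p|_{Q_g}:(g,p)\in X\}$. Then $X\subseteq T(Q,P)$, and it remains to show that $P$ is admissible.

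Suppose that some $z$ violates (2). Then more than $\delta k/2\ge\theta k$ uncrowded groups $g$ have an element $(g,p)\in X$ that agrees with $z$ on $Q_g$. Let $W$ contain one such element from each of these groups. By Lemma 4.5(a), $W$ covers all but at most $\eta k/4$ blocks. By Lemma 4.4, it disputes at least $\eta M/(2D)\ge\zeta|V|$ variables. However, every member of $W$ agrees with $z$ wherever it is defined on $Q$, so $W$ disputes no variable of $Q$. This contradicts $(\star)$. $\square$

We now turn each set of $\mathcal T$ into a scenario in which its elements are both heavy and unprofitable.

**Lemma 4.7.** *Fix a rational $\delta\in(0,1)$. In time $2^{O(k\log k)}$ one can either establish that $\Phi$ is unsatisfiable, or construct a balanced $(\alpha,\beta)$-bounded instance with*
$$b=k+(\alpha-1)\delta k,\qquad F_s^*=\beta\lfloor b\rfloor,\qquad n,m\le2^{C_\delta k},$$
*where $C_\delta$ depends only on $\delta$. Its AbKP optimum is at least $\beta k-(\beta-1)\delta k$ if $\Phi$ is a YES instance, and at most $b/\alpha$ if $\Phi$ is a NO instance.*

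**Proof:** Apply Lemma 4.6. If $U\in\mathcal T$, then $\Phi$ is unsatisfiable by (i). Otherwise, take $\lfloor b\rfloor+1$ copies of each element of $U$ as items, and create one scenario for each $T\in\mathcal T$. Under scenario $T$, the copies of elements of $T$ have weight $\alpha$ and profit $1$. All other items have weight $1$ and profit $\beta$. Every scenario has more than $\lfloor b\rfloor$ items of the second kind, so $F_s^*=\beta\lfloor b\rfloor$.

For a YES instance, take one copy of each element of $X^*$. In every scenario this set has weight at most $b$ and profit at least $\beta k-(\beta-1)\delta k$.

For a NO instance, note that $b/\alpha\le k$. By (ii), any $\lfloor b/\alpha\rfloor+1$ items all have weight $\alpha$ in some scenario, and then they exceed the capacity. A feasible set thus has at most $b/\alpha$ items. By (ii) again, these items all have profit $1$ in some scenario. $\square$

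**Theorem 4.8.** *Let $\delta\in(0,1)$ be rational and let $\varepsilon<(1-\delta)\varepsilon^*$. Consider $(1-\varepsilon)$-approximation algorithms for AbKP on balanced $(\alpha,\beta)$-bounded instances.*

*(a) Under ETH, none runs in time $n^{O((\log m)^{1-\gamma})}\mathrm{poly}(|I|)$, for any $\gamma\in(0,1)$. In particular, no constant ratio above $1/(\alpha\beta)$ is achievable in polynomial time.*

*(b) Under Gap-ETH, none runs in time $n^{c_\delta\log m}\,\mathrm{poly}(|I|)$, where $c_\delta>0$ depends only on $\delta$.*

**Proof:** Let $z_1=\beta k-(\beta-1)\delta k$ and $z_0=b/\alpha$ be the two values in Lemma 4.7. Then
$$z_1-z_0=\frac k\alpha(\rho-1)(1-\delta)=(1-\delta)\varepsilon^*\beta k>\varepsilon z_1 .$$
A $(1-\varepsilon)$-approximate solution therefore has value above $z_0$ exactly when $\Phi$ is a YES instance.

The reduction takes time $2^{O(k\log k)}$, and $\mathrm{poly}(|I|)=2^{O(k)}$. An algorithm as in (a) would solve Gap-3SAT in time $2^{O(k^{2-\gamma})}=2^{O(M^{1-\gamma/2})}$. For (b), take $c_\delta=\kappa/(4C_\delta^2)$. Then $n^{c_\delta\log m}\le2^{\kappa k^2/4}\le2^{\kappa M/2}$, and the total time is $O(2^{\kappa M})$. $\square$

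The hard instances use only the two weight-profit pairs $(\alpha,1)$ and $(1,\beta)$, and their capacity is $O(k)$. After scaling to integers, the theorem thus holds for unary encoding as well.

### 4.4 The exponent of the scheme is best possible under Gap-ETH

Theorem 4.8(b) accounts for the factor $\log m$ in Proposition 4.3. To obtain the factor $(\varepsilon^*/\varepsilon)^2$ as well, we keep solutions of size $k$ but use only about $2^r$ scenarios, where $r$ may be much smaller than $k$. The relative gap then decreases only as $\sqrt{r/k}$.

**Lemma 4.9.** *Let $c_1=\eta/(288D^2)$ and $r\in[k]$. In time $2^{O(k)}$ one can construct a set $U$ with $|U|\le k2^{3k}$ and a nonempty family $\mathcal W\subseteq\{-1,0,1\}^U$, closed under negation, with $|\mathcal W|\le2^rk^{O(1)}$, such that:*

*(i) if $\Phi$ is a YES instance, some $X^*\subseteq U$ with $|X^*|=k$ has $w(X^*)=0$ for all $w\in\mathcal W$, and every $w\in\mathcal W$ has an entry $-1$;*

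*(ii) if $\Phi$ is a NO instance, every multiset $X$ over $U$ with $k/2\le|X|\le k$ has $w(X)\ge c_1\sqrt{kr}$ for some $w\in\mathcal W$.*

**Proof:** *The ground set.* This time group $g$ receives only block $g$. Let $V_g$ consist of the variables of that block and an auxiliary variable $u_0$, which is common to all groups. Let $U$ contain all pairs $(g,p)$ such that $p\in\{\pm1\}^{V_g}$ satisfies block $g$ and $p(u_0)=1$.

A *link* is a triple $e=(g,g',u)$ with $g<g'$ and $u\in V_g\cap V_{g'}$. Its *imbalance* for a multiset $X$ is
$$z_e(X)=\sum_{p:\,(g,p)\in X}p(u)\ -\sum_{p:\,(g',p)\in X}p(u),$$
where elements are counted with multiplicity. The links form a multigraph on the groups, with maximum degree at most $3k(D-1)+k\le3Dk$. Greedy edge coloring partitions the links into at most $6Dk$ nonempty matchings.

*The family.* Within each matching, give the links distinct indices $j(e)\in[k]$. Partition $[k]$ into $r$ *bundles* of at most $2k/r$ indices each, and let $B(e)$ be the bundle containing $j(e)$. Take a list of $k^{O(1)}$ vectors in $\{\pm1\}^k$ such that any four coordinates of a random member are independent and uniform. Such a list can be constructed in polynomial time [23].

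For each matching $E$, each $\chi$ in the list and each $\xi\in\{\pm1\}^r$, we define one vector $w\in\mathcal W$. For every $e=(g,g',u)\in E$ put
$$w_{(g,p)}=\xi_{B(e)}\,\chi_{j(e)}\,p(u),\qquad w_{(g',p')}=-\xi_{B(e)}\,\chi_{j(e)}\,p'(u),$$
for all elements $(g,p)$ and $(g',p')$ of $U$. The entries of unmatched groups are zero. This is well defined because $E$ is a matching. Replacing $\xi$ by $-\xi$ negates $w$, and
$$w(X)=\sum_{e\in E}\xi_{B(e)}\,\chi_{j(e)}\,z_e(X).\tag{3}$$

*YES instances.* Let $X^*$ consist of the $k$ restrictions of a satisfying assignment, extended by $u_0=1$. All imbalances vanish, so $w(X^*)=0$. Each $w$ has a nonzero entry on $X^*$, because its matching is nonempty. It therefore has an entry $-1$.

*NO instances.* We first show that
$$\sum_e|z_e(X)|\ge\frac{\eta k^2}{16D}.\tag{4}$$
Suppose that all but at most $\eta k/4$ groups occur exactly once in $X$. By Lemma 4.4, the elements of $X$ in those groups dispute at least $\eta M/(2D)$ variables. Each such variable gives a link with $|z_e(X)|=2$, and (4) follows from $M\ge k^2/2$.

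Otherwise, more than $\eta k/4$ groups are absent from $X$ or occur at least twice. Since $|X|\le k$, at least half of these groups are absent. The $u_0$-links from one absent group to the groups that are present contribute $|X|$ to the sum. The sum is thus at least $(\eta k/8)(k/2)$, and (4) holds again.

By (4), some matching $E$ satisfies $\sum_{e\in E}|z_e(X)|\ge\eta k/(96D^2)=3c_1k$. For a bundle $B$, let $z_B$ be the vector of imbalances of the links $e\in E$ with $B(e)=B$. Choose $\chi$ at random from the list and put
$$Z_B=\sum_{e\in E:\,B(e)=B}\chi_{j(e)}\,z_e(X).$$
Four-wise independence gives $\mathbb E Z_B^2=\|z_B\|_2^2$ and $\mathbb EZ_B^4\le3\|z_B\|_2^4$. Hölder's inequality gives $\mathbb EZ_B^2\le(\mathbb E|Z_B|)^{2/3}(\mathbb EZ_B^4)^{1/3}$. Together with the Cauchy–Schwarz inequality, these yield
$$\mathbb E|Z_B|\ge\frac{\|z_B\|_2}{\sqrt3}\ge\sqrt{\frac r{6k}}\;\|z_B\|_1 .$$
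Summing over the bundles, we find $\chi$ with $\sum_B|Z_B|\ge3c_1k\sqrt{r/(6k)}\ge c_1\sqrt{kr}$. Choose $\xi$ such that $\xi_BZ_B=|Z_B|$ for all $B$. By (3), the resulting vector satisfies $w(X)\ge c_1\sqrt{kr}$. $\square$

**Theorem 4.10.** *Assume Gap-ETH. For every rational $\delta\in(0,1)$ there is a constant $c>0$, depending only on $\delta$, with the following property. For all $\alpha,\beta$ with $\alpha\beta>1$ and all $\varepsilon<(1-\delta)\varepsilon^*$, no $(1-\varepsilon)$-approximation algorithm for AbKP on balanced $(\alpha,\beta)$-bounded instances runs in time*
$$n^{c\,(\varepsilon^*/\varepsilon)^2\log m}\;\mathrm{poly}(|I|).$$

**Proof:** Put $c_2=c_1/4$ and $c=c_2^2\min\{c_\delta,\kappa/32\}$. If $\varepsilon\ge c_2\varepsilon^*$, then $c(\varepsilon^*/\varepsilon)^2\le c_\delta$ and Theorem 4.8(b) applies. Assume therefore that
$$q=\Big(\frac{\varepsilon}{c_2\varepsilon^*}\Big)^2<1 .$$
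Let $\mu=\max\{\alpha,\beta\}$ and $\sigma=(\mu-1)/(\mu+1)$. Then $(1+\sigma)/(1-\sigma)=\mu$, and $\varepsilon^*\le1-\mu^{-2}\le4\sigma$.

Apply Lemma 4.9 with $r=\lfloor qk\rfloor+1\le k$. If some $w\in\mathcal W$ has no entry $-1$, answer NO. Otherwise take $\lfloor k/(1-\sigma)\rfloor+1$ copies of each element of $U$ as items, and set $b=k$. Each $w\in\mathcal W$ defines one scenario:

* if $\mu=\beta$, a copy of $i\in U$ has weight $1$ and profit $1-\sigma w_i$;
* otherwise, it has weight $1+\sigma w_i$ and profit $1$.

The instance is $(\alpha,\beta)$-bounded. It is also balanced, with $F_s^*=(1+\sigma)k$ in the first case and $F_s^*=\lfloor k/(1-\sigma)\rfloor$ in the second.

For a YES instance, $X^*$ gives a feasible set of value $k$. For a NO instance, let $X$ be feasible. Since $\mathcal W$ is closed under negation, some $w$ has $w(X)\ge0$. In both cases it follows that $|X|\le k$ and that the value of $X$ is at most $|X|$. In both cases the value is also at most $k-\sigma w(X)$ for every $w\in\mathcal W$. By Lemma 4.9(ii), it is thus at most
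$$\max\big\{k/2,\ k-\sigma c_1\sqrt{kr}\big\}=k\big(1-\sigma c_1\sqrt{r/k}\big)<k\big(1-c_2\varepsilon^*\sqrt q\big)=(1-\varepsilon)k .$$
A $(1-\varepsilon)$-approximation algorithm therefore decides Gap-3SAT.

For large $M$ we have $\log n\le4k$ and $\log m\le2qk$. Hence
$$c\,(\varepsilon^*/\varepsilon)^2\log m\,\log n\ \le\ \frac{8ck^2}{c_2^2}\ \le\ \frac{\kappa M}2 .$$
The reduction and the factor $\mathrm{poly}(|I|)$ contribute only $2^{O(k)}$. The total time would be $O(2^{\kappa M})$, contrary to Gap-ETH. $\square$

## 5. Min-max relative regret robust knapsack problem

The results carry over to ReKP. The only loss comes from having to approximate the values $F_s^*$.

**Theorem 5.1.** *On $(\alpha,\beta)$-bounded instances, ReKP has a $(1-\varepsilon)$-approximation algorithm that runs in polynomial time if $\varepsilon>\varepsilon^*$, and in time $n^{O(\rho^4(\varepsilon^*/\varepsilon)^2\log m)}\mathrm{poly}(|I|)$ if $\varepsilon\le\varepsilon^*$. Theorems 4.8 and 4.10 hold for ReKP under the same hypotheses.*

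**Proof:** Fix a small $\gamma>0$. A knapsack approximation scheme [8] gives values $R_s\in[(1-\gamma)F_s^*,F_s^*]$ in polynomial time. The ReKP value of any set $X$ then lies between $(1-\gamma)\varphi(X)$ and $\varphi(X)$. For $\varepsilon>\varepsilon^*$, take $\gamma=\varepsilon-\varepsilon^*$ and apply Proposition 4.1. For $\varepsilon\le\varepsilon^*$, take $\gamma=\varepsilon/2$ and apply Proposition 4.3 with error $\varepsilon/2$. The lower bounds were proved on balanced instances, where AbKP and ReKP have the same approximate solutions. $\square$

For the relative regret itself, we obtain a threshold for the additive error.

**Corollary 5.2.** *Consider the task of finding, in an $(\alpha,\beta)$-bounded instance, a feasible set whose maximum relative regret exceeds the minimum by at most $\varepsilon$. It can be solved in polynomial time for every fixed $\varepsilon>\varepsilon^*$. Under ETH, it cannot be solved in polynomial time for any fixed $\varepsilon<\varepsilon^*$.*

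**Proof:** The first claim follows from Theorem 5.1, because ReKP values are at most one.

For the second, use the instance of Lemma 4.7, whose values $F_s^*$ are known. For a YES formula, the ReKP optimum is at least
$$\frac{(1-\delta)\beta k}{\beta b}=\frac{1-\delta}{1+(\alpha-1)\delta}\ge1-\alpha\delta .$$
For a NO formula it is at most $b/(\rho\lfloor b\rfloor)\le1/\rho+1/k$. The min-max relative regret is thus at most $\alpha\delta$ in the first case and at least $\varepsilon^*-1/k$ in the second. Choose $\delta$ with $\alpha\delta+\varepsilon<\varepsilon^*$. For large $M$, a polynomial-time algorithm would separate the two cases in time $2^{O(k\log k)}$, contrary to ETH. $\square$

Table 1 collects the bounds for the two maximization problems.

| Relative error | Sufficient time | Excluded under ETH | Excluded under Gap-ETH |
|---|---|---|---|
| $\varepsilon>\varepsilon^*$ (for AbKP also $\varepsilon=\varepsilon^*$) | polynomial | – | – |
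| $\varepsilon<(1-\delta)\varepsilon^*$ | $n^{O(\rho^4(\varepsilon^*/\varepsilon)^2\log m)}$ | $n^{O((\log m)^{1-\gamma})}$ | $n^{c(\delta)(\varepsilon^*/\varepsilon)^2\log m}$ |

Table 1: Time needed for a $(1-\varepsilon)$-approximation of AbKP and ReKP on $(\alpha,\beta)$-bounded instances. Polynomial factors are omitted, and $\gamma,\delta\in(0,1)$ are arbitrary constants.

## 6. Summary and conclusions

When the data of each item vary by bounded factors, absolute robustness can be approximated within a constant for any number of scenarios. Under ETH, the best constant in polynomial time is exactly
$$\frac{(1-\sigma_a)(1-\sigma_v)}{(1+\sigma_a)(1+\sigma_v)} .$$
For the tolerance levels $\sigma_a=\sigma_v=0.3$, $0.6$ and $0.9$ of [1], this equals $49/169$, $1/16$ and $1/361$. These are worst-case values, and randomly generated scenarios can be much easier. Every better constant ratio below one can be reached in time $n^{O(\log m)}$, up to a polynomial factor, and under Gap-ETH it needs an exponent of that order. For bounded $\alpha\beta$ and $\varepsilon/\varepsilon^*$ bounded away from one, the optimal exponent under Gap-ETH is $\Theta((\varepsilon^*/\varepsilon)^2\log m)$.

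Two questions remain. The constant in our lower bound tends to zero as $\varepsilon$ approaches $\varepsilon^*$, and we have not determined the true behavior there. We also leave open whether ReKP, like AbKP, admits the ratio exactly $1/(\alpha\beta)$ in polynomial time.
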